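# Avoiding Negative Transfer in Every Direction: Exact Thresholds and Optimal Gains for Sources with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transfer learning method should not do worse than training on the target data alone. We study this requirement in finite samples, for a target and several sources that share a Gaussian mean in $\mathbb R^d$ and have unrelated, unknown covariances. An estimator is *safe* if it is at least as accurate as the target sample mean for every linear functional, at every parameter value. Graybill and Deal showed in 1959 that estimated precision weights are safe when $d=1$ and the samples are not too small. Chiou and Cohen showed in 1985 that these weights fail when $d\ge2$. To our knowledge, whether any estimator succeeds with unrestricted covariances has remained open. We settle this question and determine the cost of safety.

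1. A safe strict improvement exists if and only if there are at least $d+1$ target observations and two source observations. For translation-equivariant estimators, three source observations are necessary and sufficient.
2. When each sample size exceeds a constant multiple of $d+\log K$, with $K$ the number of sources, the optimal safe gain is $\min\{\tau,\sqrt{n\ell\tau}\}$ up to universal constants. Here $n$ is the target sample size, $\tau$ is the total gain with known covariances, and $\ell$ is that gain in the least favorable direction.

A closed-form estimator attains this gain and is asymptotically efficient. We also prove that, when $d\ge2$, no estimator is as accurate as both of two sample means in every direction, whatever the sample sizes.

## I. Introduction

Transfer learning uses data from related sources to compensate for a small target sample. Its main risk is negative transfer, in which the extra data make the result worse [1]. A learned parameter is often reused for tasks that are unknown at training time. For example, the excess risk of a linear predictor is a quadratic form in the parameter error, and the form depends on the test distribution. Ruling out negative transfer for all such uses requires an improvement of the whole error covariance matrix.

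The basic instance of this problem is the estimation of a mean shared by several Gaussian populations. With known covariances, precision weighting improves every direction at once. With unknown covariances, the weights must be learned, and their errors can cancel the benefit. In one dimension, Graybill and Deal [2] showed that estimated weights beat both of two sample means when each sample has at least eleven observations. Brown and Cohen [3] improved on the target mean with two target and three source observations. In higher dimensions, Chiou and Cohen [4] showed that the Graybill–Deal estimator dominates neither sample mean in the covariance order. This leaves three questions. Can another estimator dominate the target mean? Can one dominate both means? How much can be gained? We answer all three. Table I compares the results.

**Table I. Finite-sample comparisons with the target mean, for $n$ target and $N$ source observations.**

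| Work | Dimension | Criterion | Result |
|---|---|---|---|
| Graybill–Deal [2] | $1$ | Variance | Improvement for $n,N\ge11$ |
| Brown–Cohen [3] | $1$ | Variance | Improvement for $n\ge2$, $N\ge3$ |
| Chiou–Cohen [4] | $\ge2$ | Every direction | Estimated precision weights fail |
| Krishnamoorthy [5] | Any | One quadratic loss | Improvement for that loss |
| This work | Any | Every direction | Exact thresholds and optimal order of the gain |

We make three contributions.

- **Exact thresholds.** We determine all sample sizes for which safe transfer is possible. The positive result allows heavy-tailed, randomly shifted sources, and one source may have an arbitrary bias.
- **Optimal gain.** We prove matching upper and lower bounds for every tolerance on negative transfer, including zero. The converse covers all estimators, even those given the source covariances.
- **A separation between one and several dimensions.** We show that no estimator extends the two-sided guarantee of Graybill and Deal to $d\ge2$. The unavoidable relative excess risk has order $d/\min\{n,N\}$ for large samples.

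Section II discusses earlier work, and Section III sets up the problem. Section IV states and interprets the results. Section V gives the algorithm. All proofs are in the appendices.

## II. Related Work

### A. Multi-Source Transfer Learning

Source weighting balances the information in a source against its mismatch with the target. Zhang et al. [6] derive an asymptotically optimal weight that is the reciprocal of one plus a squared discrepancy in the Fisher metric. The scalar weight in Proposition 3 has this form, as do the weights in [3], and it is related to James–Stein shrinkage [7]. Hanneke and Kpotufe [8] and Chakraborty and Maity [9] study the cost of not knowing source quality, measured against an oracle rate. Our benchmark is the exact target-only risk, with no constant factor allowed.

### B. Common Mean Estimation

For a scalar mean, Norwood and Hinkelmann [10] extend [2] to several populations, and Kubokawa [11] constructs admissible improvements. For a vector mean, Krishnamoorthy [5] improves on the target mean under the loss defined by the target precision matrix. Loh [12] studies shrinkage of the matrix weights under a related loss. An improvement for one loss can conceal a deterioration in particular directions. Sugiura and Kubokawa [13] obtain covariance domination in growth curve models whose common parameter has a single row, so that scalar weights suffice. We allow arbitrary covariances in every dimension.

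### C. Proof Techniques

Our three-source estimator is analyzed with Stein's identity [14]. The impossibility result for two source observations uses Blyth's method [15] and reflects the role of planar recurrence identified by Brown [16]. The other converses hide the direction in which the sources are least useful behind a small random shear. The resulting cost resembles the variance inflation caused by estimating control variate coefficients [17].

## III. Preliminaries

This section defines the model and the risk, and lists the standard facts that we use.

### A. Problem Formulation

The target provides $n\ge1$ observations from $\mathcal N(\theta,\Sigma_0)$ on $\mathbb R^d$. Source $i\in\{1,\dots,K\}$ provides $N_i\ge1$ observations from $\mathcal N(\theta,\Sigma_i)$, and $N=\sum_iN_i$. All observations are independent. The mean and the positive definite covariances are unknown.

Let $X$ be the target sample mean and $Y_i$ the sample mean of source $i$. Put

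$$\Sigma=\Sigma_0/n,\qquad V_i=\Sigma_i/N_i,\qquad V=\Big(\sum_iV_i^{-1}\Big)^{-1},\qquad m=n-1.$$

By the Helmert transformation, the target sample is in linear bijection with $(X,z^1,\dots,z^m)$, where $z^0=X-\theta,z^1,\dots,z^m$ are i.i.d. $\mathcal N(0,\Sigma)$. Let $S=\sum_{j=1}^mz^j(z^j)^\top$. The usual unbiased estimate of $\Sigma$ is $\hat\Sigma=S/m$. We define $\hat V_i$ in the same way from source $i$.

An estimator $\delta$ is a Borel function of the data. By Jensen's inequality, randomization cannot help. The risk matrix is $R=\mathbb E(\delta-\theta)(\delta-\theta)^\top$.

**Definition 1 (Safety).** For $\varepsilon\ge0$, an estimator is *$\varepsilon$-safe* if $R\preceq(1+\varepsilon)\Sigma$ at every parameter value. It is *safe* if this holds with $\varepsilon=0$, and *strictly safe* if $R\prec\Sigma$ at every parameter value.

### B. The Gain from Transfer

We measure the total benefit by

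$$G(\delta)=d-\operatorname{tr}(\Sigma^{-1}R).$$

This is $2n$ times the reduction, relative to $X$, in the expected Kullback–Leibler divergence from $\mathcal N(\theta,\Sigma_0)$ to $\mathcal N(\delta,\Sigma_0)$. Define

$$\Lambda=\Sigma(\Sigma+V)^{-1},\qquad \ell=\lambda_{\min}(\Lambda),\qquad \tau=\operatorname{tr}\Lambda .$$

The eigenvalues of $\Lambda$ lie in $(0,1)$. Precision weighting with known covariances has risk $\Sigma-\Lambda\Sigma$. Its gain is $\tau$, and its smallest relative variance reduction over all directions is $\ell$. Safety, $G$, $\ell$ and $\tau$ are invariant under invertible affine changes of coordinates.

### C. Standard Gaussian Facts

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. Let $S$ be a $d\times d$ Wishart matrix with identity scale and $k\ge d$ degrees of freedom.

**(F1)** If $Z\sim\mathcal N(0,I)$ and $f$ is smooth with bounded gradient, then $\mathbb E[(v^\top Z)f(Z)]=\mathbb E[v^\top\nabla f(Z)]$ [14].

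**(F2)** We have $1/(S^{-1})_{11}\sim\chi^2_{k-d+1}$. For $d\ge2$, the ratio $(S^{-1})_{21}/(S^{-1})_{11}$ is distributed as a standard normal divided by the square root of an independent $\chi^2_{k-d+2}$ variable [18, Section 3.2]. In particular, its moment of order $3/2$ is finite.

**(F3)** With probability at least $1-2e^{-x^2/2}$, the square roots of all eigenvalues of $S$ lie within $\sqrt d+x$ of $\sqrt k$ [19].

## IV. Theoretical Characterization of Safe Transfer

We first determine when a safe improvement exists, and then how large it can be.

### A. Exact Sample Thresholds

**Theorem 2** (proved in Appendix C).

1. *If $n\le d$ or $N=1$, every safe estimator equals $X$ almost everywhere.*
2. *If $n\ge d+1$ and $N=2$, a strictly safe estimator exists, but every translation-equivariant safe estimator equals $X$ almost everywhere.*
3. *If $n\ge d+1$ and $N\ge3$, there is a strictly safe estimator that is unbiased and affine equivariant.*

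The target and the sources play different roles. The target sample must be large enough to exhibit variation in every direction, and no amount of source data can replace it. The required number of source observations does not grow with $d$.

The positive statements follow from a result that needs much less than Gaussian sources.

**Proposition 3** (proved in Appendix A). *Let $n\ge d+1$. There are constants $b>3c>0$, depending only on $d$ and $n$, with the following property. Let $y_1,y_2,y_3$ be random vectors, independent of one another and of the target sample. Suppose that $y_1$ and $y_2$ are symmetric about $\theta$. Then*

$$\delta=X+\frac{c\sum_{l=1}^3(y_l-X)}{b+\sum_{l=1}^3(y_l-X)^\top S^{-1}(y_l-X)}\tag{1}$$

*has $R\prec\Sigma$. If $y_3$ is also symmetric about $\theta$, then $\delta$ is unbiased.*

The estimator is a convex combination of $X$ and the average of the $y_l$. No moments of the $y_l$ are assumed. For instance, each can be the sample mean of a source whose parameter differs from $\theta$ by an independent symmetric shift of unknown size. The third can be any fixed vector.

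### B. The Optimal Gain

Suppose now that all sample covariances are invertible. Pool the sources by

$$\hat V=\Big(\sum_i\hat V_i^{-1}\Big)^{-1},\qquad \hat Y=\hat V\sum_i\hat V_i^{-1}Y_i .$$

Let $\hat\Lambda=\hat\Sigma(\hat\Sigma+\hat V)^{-1}$, with smallest eigenvalue $\hat\ell$ and trace $\hat\tau$. The multivariate Graybill–Deal estimator is $X+\hat\Lambda(\hat Y-X)$. We shrink its weight matrix toward its smallest eigenvalue:

$$\delta_\varepsilon=X+\Phi(\hat Y-X),\qquad \Phi=t\hat\Lambda+(1-t)\hat\ell I,\qquad t=\min\Bigg\{1,\sqrt{\frac{m(\hat\ell+\varepsilon)}{100\,\hat\tau}}\Bigg\}.\tag{2}$$

Its gain is governed by

$$\Psi=\min\Big\{\tau,\ \sqrt{n(\ell+\varepsilon)\tau}\Big\}.$$

**Theorem 4** (proved in Appendix D). *There is a universal constant $C_0$ such that the following holds whenever $\min\{n,N_1,\dots,N_K\}\ge C_0(d+\log K)$. For every $\varepsilon\ge0$, the estimator $\delta_\varepsilon$ is unbiased and affine equivariant, and at every parameter value*

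$$R\preceq\Big(1+\varepsilon-\frac{\ell}{5}\Big)\Sigma,\qquad G(\delta_\varepsilon)\ge\frac{\Psi}{50}.$$

*Along any sequence of problems with $\min\{n,N_1,\dots,N_K\}/(d+\log K)\to\infty$ and $\tau/(n\ell)\to0$,*

$$\Sigma-R\succeq(1-o(1))\Lambda\Sigma .$$

Thus $\delta_0$ is strictly safe in finite samples. For fixed covariances and proportionally growing samples, it also attains the known-covariance risk to first order.

The next theorem shows that the gain cannot be improved by more than a constant factor throughout a neighborhood of any parameter value.

**Theorem 5** (proved in Appendix E). *Let $n\ge8d$ and $r=\sqrt{2d/n}$. Fix $\Sigma$ and the source covariances, and compute $\Psi$ from them. For every $\varepsilon$-safe estimator $\delta$, there are $\theta\in\mathbb R^d$ and a matrix $\Sigma'$ with*

$$(1-r)^2\Sigma\preceq\Sigma'\preceq(1+r)^2\Sigma$$

*such that $G(\delta)\le46\,\Psi$ when the mean is $\theta$, the covariance of $X$ is $\Sigma'$, and the source covariances are unchanged. This holds even if $\delta$ is given the source covariances.*

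Within this neighborhood, each eigenvalue of $\Lambda$ changes by a factor of at most four. Under the hypothesis of Theorem 4, the best gain that an $\varepsilon$-safe estimator can guarantee there is therefore between $\Psi/200$ and $46\Psi$.

For $\varepsilon=0$, a constant fraction of the oracle gain is attainable exactly when $n\gtrsim\tau/\ell$. A single direction in which the sources are uninformative limits the benefit in all other directions. For example, if $d\ge2$, one eigenvalue of $\Lambda$ is $\ell\le1/2$ and the rest are $1/2$, the safe gain has order $\min\{d,\sqrt{nd\ell}\}$. The learner cannot locate the weak direction exactly, so corrections made elsewhere add noise to it.

This mechanism also rules out a multivariate version of the two-sided guarantee in [2].

**Proposition 6** (proved in Appendix F). *Let $K=1$, with arbitrary sample sizes. Suppose that $\delta$ is $\varepsilon$-safe and that, for some finite $C$, it has $R\preceq CV$ at every parameter value. Then*

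$$\varepsilon\ge\min\Big\{1,\frac{d-1}{n}\Big\}.$$

*In particular, for $d\ge2$, no estimator satisfies both $R\preceq\Sigma$ and $R\preceq V$ everywhere. If also $\min\{n,N\}\ge C_0d$, the infimum of the $\varepsilon$ for which some estimator satisfies both $R\preceq(1+\varepsilon)\Sigma$ and $R\preceq(1+\varepsilon)V$ everywhere has order $d/\min\{n,N\}$.*

**Remark 7 (Connection to Prior Work).** The negative result of Chiou and Cohen [4] has two explanations. The failure to dominate both sample means is shared by every estimator, by Proposition 6. The failure to dominate a designated sample mean comes from the weights, and (2) repairs it. For $d=1$ and $K=1$, part 3 of Theorem 2 gives the sample sizes of Brown and Cohen [3]. In that dimension $\ell=\tau$, so the square-root regime does not occur.

## V. Practical Algorithm

Algorithm 1 computes (2). It uses every observation and needs no sample splitting.

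**Algorithm 1. Safe multi-source estimation.**

*Input:* the target and source samples, and a tolerance $\varepsilon\ge0$.

1. Compute $X$, $\hat\Sigma$, and all $Y_i$, $\hat V_i$.
2. Pool the sources to obtain $\hat Y$ and $\hat V$.
3. Compute $\hat\Lambda$, its smallest eigenvalue $\hat\ell$, and its trace $\hat\tau$.
4. Compute $t$ and $\Phi$ from (2).

*Output:* $X+\Phi(\hat Y-X)$.

The cost is $O((n+N)d^2+Kd^3)$ arithmetic operations and one $d\times d$ eigenvalue computation. The scalar part of $\Phi$ secures a small gain in every direction. The factor $t$ limits the noise in the matrix part to what this gain and the tolerance can absorb. When $t=1$, the output is the Graybill–Deal estimator.

## VI. Conclusion

We have determined exactly when sources with unknown covariances can improve a Gaussian target mean in every direction. For samples of size at least $C_0(d+\log K)$, we have also found the optimal gain up to universal constants, together with a closed-form estimator that attains it. The constants have not been optimized. The optimal gain for smaller samples, and the extension to non-Gaussian targets, remain open.

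## Appendix A. Proof of Proposition 3

By affine equivariance, take $\theta=0$ and $\Sigma=I$. Multiplying $y_1$ and $y_2$ by independent uniform signs does not change the joint law. By conditioning, it suffices to treat $y_l=s_la_l$, where the $a_l$ are fixed, $s_1,s_2$ are independent uniform signs, and $s_3=1$. The constants must not depend on the $a_l$.

Fix a unit vector $v$ and $b\ge1$. Put $A=S^{-1}$, $M=\sum_la_la_l^\top$ and $r=b+\operatorname{tr}M$. For $x\in\mathbb R^d$, define

$$U(x)=\sum_l(y_l-x),\qquad T(x)=b+\sum_l(y_l-x)^\top A(y_l-x),$$

$$J(x)=\frac{(v^\top U(x))(v^\top AU(x))}{T(x)},\qquad F(x)=\frac{3-2J(x)}{T(x)}.$$

Since $\nabla T=-2AU$, we have $v^\top\nabla(v^\top U/T)=-F$. Applying (F1) conditionally on $S$ and the signs gives

$$1-v^\top Rv=2c\,\mathbb EF(X)-c^2\,\mathbb E\frac{(v^\top U(X))^2}{T(X)^2}.\tag{3}$$

The bounds below also justify the integrability in this identity.

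**Step 1: Uniform bounds.** By Cauchy–Schwarz,

$$U^\top AU\le3T,\qquad |U|^2\le3T\operatorname{tr}S.\tag{4}$$

Let $Q=(1+\operatorname{tr}S)(2+6|X|^2)$, which has moments of all orders. With $B(x)=b+\sum_l|y_l-x|^2$, we have $T(x)\ge B(x)/(1+\operatorname{tr}S)$ and $r\le(2+6|x|^2)B(x)$. Hence

$$r/T(x)\le Q\quad\text{for every }x\text{ on the segment }[0,X].\tag{5}$$

For $x\in\{0,X\}$, the vector $U=U(x)$ is independent of $S$. If $U=0$, then $J=0$. Otherwise, (4) gives

$$|J|\le\frac{3|U|\,|v^\top AU|}{U^\top AU}.$$

Conditionally on $U$, rotate so that $U$ is parallel to $e_1$ and $v$ lies in the span of $e_1,e_2$. This preserves the law of $S$ and gives $|J|\le3(1+|A_{21}/A_{11}|)$. For $d=1$, we simply have $|J|\le3$. By (F2), (5) and Hölder's inequality,

$$\|rF(x)\|_{5/4}\le\|Q\|_{15/2}\big(3+2\|J(x)\|_{3/2}\big)\le C_1,\qquad x\in\{0,X\},\tag{6}$$

where $C_1$ depends only on $d$ and $n$.

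**Step 2: The main term.** The quantity $T_0=T(0)=b+\operatorname{tr}(AM)$ does not depend on the signs, and $\mathbb E\,U(0)U(0)^\top=M$. Thus

$$\mathbb E[J(0)/T_0]=\mathbb E[v^\top MAv/T_0^2].$$

Work in an orthonormal eigenbasis of $M$. Conjugating $A$ by a diagonal sign matrix preserves both its law and $T_0$. Averaging over these $2^d$ matrices gives

$$\mathbb E\frac{v^\top MAv}{T_0^2}=\mathbb E\frac{\sum_jv_j^2M_{jj}A_{jj}}{T_0^2}\le\mathbb E\frac{\operatorname{tr}(AM)}{T_0^2}\le\mathbb E\frac1{T_0}.$$

Since $T_0\le r(1+\operatorname{tr}A)$, it follows that

$$r\,\mathbb EF(0)\ge\mathbb E\frac r{T_0}\ge c_0:=\mathbb E\frac1{1+\operatorname{tr}A}>0.\tag{7}$$

**Step 3: Replacing $0$ by $X$.** Differentiating $F$ and using (4) gives $|\nabla F(x)|\le H(S)T(x)^{-3/2}$, for a finite function $H$ of $S$ alone. Since $T\ge b$, the mean value theorem and (5) give

$$r|F(X)-F(0)|\le H(S)|X|Q/\sqrt b .$$

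Together with (6), this implies, for every $\eta>0$,

$$r\,\mathbb E|F(X)-F(0)|\le\eta+2C_1\,\mathbb P\big(H(S)|X|Q>\eta\sqrt b\big)^{1/5}.$$

The right side does not depend on $v$ or the $a_l$. Take $\eta=c_0/4$, and choose $b$ so large that the right side is at most $c_0/2$. Then $r\,\mathbb EF(X)\ge c_0/2$ by (7).

Substituting into (3) and using (4) and (5), we obtain

$$1-v^\top Rv\ge\frac cr\Big(c_0-3c\,\mathbb E[Q\operatorname{tr}S]\Big).$$

This is positive for a sufficiently small $c\in(0,b/3)$ that depends only on $d$ and $n$.

Finally, (4) gives $|\delta-X|^2\le3c^2\operatorname{tr}S/b$, so $\delta$ is square integrable for all laws of the $y_l$. It is odd in $(X,y_1,y_2,y_3)$, and is therefore unbiased when all three $y_l$ are symmetric. $\square$

## Appendix B. Two Lemmas for the Converses

Let $\delta$ be $\varepsilon$-safe and put $h=\delta-X$. We draw $\theta\sim\mathcal N(0,\Omega)$ with $\Omega\succ0$, and set $V_*=(V^{-1}+\Omega^{-1})^{-1}$.

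**Lemma 8.** *Fix all covariances and let $\zeta=-\mathbb E[z^0\mid\text{data}]$. The pair $(z^0,\zeta)$ is centered Gaussian and independent of $z^1,\dots,z^m$, and $\operatorname{Cov}\zeta=\Sigma(\Sigma+V_*)^{-1}\Sigma$. The average gain in direction $v$, defined by $\gamma(v)=v^\top\Sigma v-\mathbb E(v^\top(\delta-\theta))^2$, satisfies*

$$\gamma(v)=2\,\mathbb E[(v^\top h)(v^\top\zeta)]-\|v^\top h\|_2^2=\|v^\top\zeta\|_2^2-\|v^\top(h-\zeta)\|_2^2 .\tag{8}$$

*Moreover,*

$$\|v^\top h\|_2\le2\|v^\top\zeta\|_2+\sqrt{\varepsilon\,v^\top\Sigma v}.\tag{9}$$

*Proof.* Let $Y_*$ be the posterior mean of $\theta$ given the source data. Then $Y_*-\theta\sim\mathcal N(0,V_*)$ is independent of the source data and the target noise. Put $D=Y_*-X=(Y_*-\theta)-z^0$.

The data are equivalent to $D$, the vectors $z^1,\dots,z^m$, and the source data. The pair $(z^0,D)$ is independent of the last two groups. Gaussian conditioning gives $\zeta=\Sigma(\Sigma+V_*)^{-1}D$, which proves the first claims.

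Expanding $\delta-\theta=z^0+h$ gives (8). Safety gives $\gamma(v)\ge-\varepsilon v^\top\Sigma v$, and (9) follows from (8) and the triangle inequality. $\square$

We next randomize the target covariance. For $x\in\mathbb R^d$, let $\bar x$ denote its last $d-1$ coordinates. Fix $\sigma,p>0$, and draw $\beta\sim\mathcal N(0,(\sigma^2/p)I_{d-1})$ independently of $\theta$ and the sources. Generate the target noise by

$$\bar z^j\sim\mathcal N(0,I_{d-1}),\qquad z^j_1=\beta^\top\bar z^j+\sigma\xi_j,\qquad \xi_j\sim\mathcal N(0,1),\qquad 0\le j\le m,\tag{10}$$

with all $\bar z^j$ and $\xi_j$ independent. Let $\Sigma_\beta$ be the covariance of $z^j$ given $\beta$. We apply Lemma 8 conditionally on $\beta$, so $\zeta$ and $\gamma$ depend on $\beta$. Put

$$v_\beta=(1,-\beta),\qquad W=\sum_{j=0}^m\bar z^j(\bar z^j)^\top,\qquad \mu=\frac{\sigma^2}{\sigma^2+(V_*)_{11}}.$$

**Lemma 9.** *If $V_*$ is diagonal, then $\mathbb E[(v_\beta^\top\zeta)^2\mid\beta]\le\sigma^2\mu$, and*

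$$\mathbb E\big[\bar h^\top(pI+W)^{-1}\bar h\big]\le\sigma^{-2}\,\mathbb E(v_\beta^\top h)^2\le\big(2\sqrt\mu+\sqrt\varepsilon\big)^2.\tag{11}$$

*Proof.* Since $v_\beta^\top z^j=\sigma\xi_j$, we have $\Sigma_\beta v_\beta=\sigma^2e_1$ and $v_\beta^\top\Sigma_\beta v_\beta=\sigma^2$. Also $\Sigma_\beta\succeq\sigma^2e_1e_1^\top$. Therefore

$$\mathbb E[(v_\beta^\top\zeta)^2\mid\beta]=\sigma^4\big[(\Sigma_\beta+V_*)^{-1}\big]_{11}\le\sigma^2\mu .$$

The second inequality in (11) now follows from (9).

For the first, condition on $\theta$ and the data. This determines $h$ and all the $z^j$. By (10), the posterior law of $\beta$ is Gaussian with covariance $\sigma^2(pI+W)^{-1}$. The conditional second moment of $v_\beta^\top h=h_1-\beta^\top\bar h$ is at least its conditional variance, which is $\sigma^2\bar h^\top(pI+W)^{-1}\bar h$. $\square$

## Appendix C. Proof of Theorem 2

**Existence.** If $N\ge3$, split the source observations into three nonempty groups, and use their sample means in (1). If $N=2$, use the two observations and $y_3=0$. Proposition 3 gives all the positive claims.

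**The case $n\le d$.** Let $\delta$ be safe. Take all source covariances and $\Omega$ equal to $I$, so that $V_*=I/(N+1)$. Apply Lemma 9 with $\sigma\le1$ and $p=\sigma^2$. Then $\beta\sim\mathcal N(0,I)$ and

$$\mathbb E\frac{|\bar h|^2}{1+\operatorname{tr}W}\le4(N+1)\sigma^2,\qquad \mathbb E(h_1-\beta^\top\bar h)^2\le4(N+1)\sigma^4 .\tag{12}$$

Let $\omega$ consist of $\bar\theta$ and the last $d-1$ coordinates of all the data. It determines $W$, and its law is a nondegenerate Gaussian that does not depend on $\sigma$. Given $\omega$, the first coordinates of the data are

$$\beta^\top\bar z^j+\sigma\xi_j\ \ (1\le j\le m),\qquad \theta_1+\beta^\top\bar z^0+\sigma\xi_0,\qquad \theta_1+\xi_l'\ \ (1\le l\le N),$$

where the $\xi'_l$ are independent standard normals. They form a centered Gaussian vector whose covariance is continuous in $\sigma$.

Because $m\le d-1$, the vectors $\bar z^1,\dots,\bar z^m$ are almost surely linearly independent. At $\sigma=0$, the displayed linear function of $(\beta,\theta_1,\xi')$ is therefore onto, and its covariance is positive definite. Hence, as $\sigma\downarrow0$, the joint density of $\bar\theta$ and the data converges almost everywhere to a positive density.

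Fatou's lemma and the first bound in (12) give $\bar h=0$ almost everywhere. The second bound and Fatou's lemma then give $h_1=0$ almost everywhere. For $d=1$, only this last step is needed.

**The case $N=2$, for equivariant estimators.** Take $\Sigma=I$. Give both source observations $y_1,y_2$ the covariance $\operatorname{diag}(s,1,\dots,1)$, with $s\ge1$. For a translation-equivariant estimator, $h$ is a function of $y_1-X$, $y_2-X$ and $z^1,\dots,z^m$. Put

$$u=\frac{(y_1+y_2-2X)_1}{\sqrt2},\qquad w=\frac{(y_1-y_2)_1}{\sqrt2},\qquad x=(u,w).$$

The remaining arguments $\omega$ of $h$ are independent of $(z^0_1,u,w)$, and their law does not depend on $s$. The density of $x$ is proportional to

$$k_s(x)=\exp\Big(-\frac{u^2}{2(s+2)}-\frac{w^2}{2s}\Big),$$

and $\mathbb E[z_1^0\mid x,\omega]=-\sqrt2\,u/(s+2)$. Let $f(x)=(\mathbb E_\omega h_1(x,\omega)^2)^{1/2}$. Safety in direction $e_1$ gives

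$$\int f^2k_s\,dx\le2\sqrt2\int f\,|u|\,\frac{k_s}{s+2}\,dx.\tag{13}$$

The left side is finite. By Cauchy–Schwarz, it is at most $8(s+2)^{-2}\int u^2k_s\,dx\le16\pi$.

For $\eta\in(0,1)$, let $M_0$ and $M_1$ be the averages of $k_s$ and $k_s/(s+2)$ under the probability density $\eta s^{-1-\eta}$ on $[1,\infty)$. Then $\int f^2M_0\,dx\le16\pi$. Averaging (13) and applying Cauchy–Schwarz gives

$$\int f^2M_0\,dx\le8\int\frac{u^2M_1^2}{M_0}\,dx.$$

Put $q=\max\{1,|x|^2\}$. Restricting the average to $s\ge q$ gives $M_0\ge e^{-1/2}q^{-\eta}$. Since $s+2\le3s$,

$$M_1\le\eta\int_1^\infty s^{-2-\eta}e^{-|x|^2/(6s)}\,ds\le36\,\eta\,q^{-1-\eta}.$$

Consequently, for a universal $C$,

$$\int f^2q^{-\eta}\,dx\le C\eta^2\int_{\mathbb R^2}q^{-1-\eta}\,dx=C\pi\eta^2(1+1/\eta).$$

Letting $\eta\downarrow0$ shows that $f=0$ almost everywhere. The same argument applies to every coordinate, so $\delta=X$ almost everywhere.

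**The case $N=1$.** Let $\delta$ be safe. Given a second source observation $y_2$, subtract $y_2$ from all the original observations, apply $\delta$, and add $y_2$ back. The new estimator is translation equivariant. It is safe, because conditionally on $y_2$ the shifted observations follow the original model with mean $\theta-y_2$. By the previous case it equals $X$ almost everywhere. Fubini's theorem gives the same conclusion for $\delta$. $\square$

## Appendix D. Proof of Theorem 4

Under a change of coordinates $x\mapsto Lx+a$, the matrix $\hat\Lambda$ becomes $L\hat\Lambda L^{-1}$. Thus (2) is affine equivariant, and we may take $\theta=0$ and $\Sigma=I$. Then $\Lambda=(I+V)^{-1}$ is symmetric.

Let $\kappa\ge1$ be the smallest number such that

$$\kappa^{-1}I\preceq\hat\Sigma\preceq\kappa I,\qquad \kappa^{-1}V_i\preceq\hat V_i\preceq\kappa V_i\quad(1\le i\le K).$$

Put $\rho=(\mathbb E\kappa^{12})^{1/2}$ and $m_*=\min\{n,N_1,\dots,N_K\}-1$.

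**Lemma 10.** *As $m_*/(d+\log K)\to\infty$, we have $\rho\to1$, uniformly in all other parameters.*

*Proof.* The variable $\kappa$ is the maximum of $K+1$ variables of the form $\kappa_B=\max\{\lambda_{\max}(B),\lambda_{\max}(B^{-1})\}$. Here $kB$ is Wishart with identity scale and $k\ge m_*$ degrees of freedom.

Fix $x\in(0,1/4)$, and suppose that $d\le x^2m_*$ and $m_*\ge200$. By (F3),

$$\mathbb P\big(\kappa_B>(1-2x)^{-2}\big)\le2e^{-x^2m_*/2}.$$

Also $\kappa_B\le\operatorname{tr}B+\operatorname{tr}B^{-1}$. By (F2) and the moments of the chi-square law, $\|\kappa_B\|_{24}\le Cd$ for a universal $C$. Cauchy–Schwarz now gives

$$\mathbb E\kappa^{12}\le(1-2x)^{-24}+\sqrt2\,(K+1)(Cd)^{12}e^{-x^2m_*/4}.$$

The last term tends to zero uniformly in the stated limit. Then let $x\downarrow0$. $\square$

Choose $C_0$ so that the hypothesis of the theorem implies $\rho\le1.1$ and $m\ge100d$.

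**Step 1: The risk identity.** The sample means are independent of the sample covariances. Given the latter, $X$ and $\hat Y$ are independent and centered, with covariances $I$ and

$$\tilde V=\hat V\Big(\sum_i\hat V_i^{-1}V_i\hat V_i^{-1}\Big)\hat V\preceq\kappa\hat V .$$

Put $P=(\hat\Sigma+\hat V)^{-1}$. The definition of $\kappa$ gives

$$\kappa^{-1}V\preceq\hat V\preceq\kappa V,\qquad \kappa^{-1}\Lambda\preceq P\preceq\kappa\Lambda,\qquad I+\tilde V\preceq\kappa P^{-1}.\tag{14}$$

The operator norm of $\Phi$ is at most $\kappa^2$, so all moments needed below are finite. The estimator is unbiased, and

$$I-R=\mathbb E\big[\Phi+\Phi^\top-\Phi(I+\tilde V)\Phi^\top\big].\tag{15}$$

We have $\hat\ell=\min_{x\ne0}x^\top\hat\Sigma x/x^\top P^{-1}x$ and $\hat\tau=\operatorname{tr}(\hat\Sigma P)$. Hence $\hat\ell/\ell$ and $\hat\tau/\tau$ lie in $[\kappa^{-2},\kappa^2]$. Fix a unit vector $v$ and define

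$$t_0=\min\Bigg\{1,\sqrt{\frac{m(\ell+\varepsilon)}{100\,\tau}}\Bigg\},\qquad g(s)=\ell+s\,(v^\top\Lambda v-\ell),\qquad g_0=g(t_0).$$

Both $t/t_0$ and $g(t)/g_0$ also lie in $[\kappa^{-2},\kappa^2]$.

**Step 2: The linear term.** Condition on the source sample covariances, and work in an orthonormal eigenbasis of $\hat V$. Conjugating $\hat\Sigma$ by a diagonal sign matrix preserves its law and $t$, and conjugates $\hat\Lambda$ by the same matrix. The off-diagonal entries of $t\hat\Lambda$ therefore have conditional mean zero.

For the diagonal entries, use $\hat\Lambda=I-\hat VP$ and $P\preceq(\kappa^{-1}I+\hat V)^{-1}$ to obtain

$$\hat\Lambda_{jj}=1-\hat V_{jj}P_{jj}\ge\frac1{1+\kappa\hat V_{jj}}.$$

Thus $\sum_jv_j^2\hat\Lambda_{jj}\ge v^\top(I+\kappa\hat V)^{-1}v\ge\kappa^{-2}v^\top\Lambda v$. Since $\hat\ell\ge\kappa^{-2}\ell$,

$$\mathbb E\,v^\top\Phi v\ge\mathbb E[\kappa^{-2}g(t)]\ge g_0\,\mathbb E\kappa^{-4}\ge g_0/\rho.\tag{16}$$

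The last step uses Jensen's inequality and $\mathbb E\kappa^4\le\rho$.

**Step 3: The quadratic term.** Put $\Delta=\hat\Sigma-I$. Then $\Phi^\top v=x_1+x_2$, where

$$x_1=tPv+(1-t)\hat\ell v,\qquad x_2=tP\Delta v .$$

Convexity and $\hat\ell P^{-1}\preceq\hat\Sigma\preceq\kappa I$ give

$$x_1^\top P^{-1}x_1\le t\,v^\top Pv+(1-t)\kappa\hat\ell\le\kappa^3g(t)\le\kappa^5g_0 .$$

Also $x_2^\top P^{-1}x_2\le\kappa^5t_0^2\,v^\top\Delta\Lambda\Delta v$. By (14), for every $\eta>0$,

$$v^\top\Phi(I+\tilde V)\Phi^\top v\le\kappa^6\Big[(1+\eta)g_0+(1+\eta^{-1})\,t_0^2\,v^\top\Delta\Lambda\Delta v\Big].\tag{17}$$

For a unit vector $u$, put $\alpha=u^\top v$. Polarization represents $u^\top\Delta v$ as $\frac{1+\alpha}2Z_1-\frac{1-\alpha}2Z_2$, where each $Z_i$ has the law of $\chi_m^2/m-1$. Since $\mathbb EZ_i^4=12(m+4)/m^3\le16/m^2$, we have $\|u^\top\Delta v\|_4^2\le4/m$. Expanding $\Lambda$ in its eigenvectors and applying Cauchy–Schwarz gives

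$$\mathbb E\big[\kappa^6v^\top\Delta\Lambda\Delta v\big]\le4\rho\tau/m.\tag{18}$$

**Step 4: Combining the bounds.** Equations (15)–(18) and $\mathbb E\kappa^6\le\rho$ yield

$$v^\top(I-R)v\ge\Big[\frac2\rho-(1+\eta)\rho\Big]g_0-4\rho(1+\eta^{-1})\frac{t_0^2\tau}m.\tag{19}$$

With $\eta=1/4$ and $\rho\le1.1$, this becomes

$$v^\top(I-R)v\ge0.44\,g_0-22\,t_0^2\tau/m.\tag{20}$$

We have $g_0\ge\ell$ and $t_0^2\tau/m\le(\ell+\varepsilon)/100$. The right side is therefore at least $0.22(\ell-\varepsilon)$, which proves the bound on $R$.

Next sum (20) over an orthonormal basis. Using $g_0\ge t_0v^\top\Lambda v$, $t_0\le1$ and $m\ge100d$, we obtain

$$G(\delta_\varepsilon)\ge0.22\,t_0\tau\ge0.022\sqrt{m/n}\;\Psi\ge\Psi/50.$$

Finally, in the stated asymptotic regime, $\rho\to1$ and eventually $t_0=1$. Take $\eta=\sqrt{\tau/(m\ell)}\to0$ in (19). The bracket tends to one, and the subtracted term is $4\rho(\eta+\eta^2)\ell=o(\ell)$. Since $g_0=v^\top\Lambda v\ge\ell$, we conclude that $I-R\succeq(1-o(1))\Lambda$. $\square$

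## Appendix E. Proof of Theorem 5

Choose coordinates in which $\Sigma=I$ and $V$ is diagonal, with $V_{11}$ its largest entry. Then $\ell=1/(1+V_{11})$. Use Appendix B with $\Omega=V$, $\sigma=1$ and $p=n$. We have $V_*=V/2$ and $\mu\le2\ell$, so Lemma 9 gives

$$\mathbb E\big[\bar h^\top(nI+W)^{-1}\bar h\big]\le\big(\sqrt{8\ell}+\sqrt\varepsilon\big)^2\le9(\ell+\varepsilon).\tag{21}$$

Let $G_\beta$ be the gain at covariance $\Sigma_\beta$, averaged over $\theta$. Put $\tau_\beta=\operatorname{tr}\big(\Sigma_\beta(\Sigma_\beta+V_*)^{-1}\big)$. Because

$$\Sigma_\beta^{-1}=v_\beta v_\beta^\top+\sum_{k\ge2}e_ke_k^\top,$$

we have $G_\beta=\gamma(v_\beta)+\sum_{k\ge2}\gamma(e_k)$ and $\tau_\beta=\mathbb E[(v_\beta^\top\zeta)^2+|\bar\zeta|^2\mid\beta]$. The two expressions in (8), together with Lemma 9, imply

$$G_\beta\le f(\beta):=\min\Big\{\tau_\beta,\ 2\ell+2\,\mathbb E\big[|\bar h^\top\bar\zeta|\,\big|\,\beta\big]\Big\}.\tag{22}$$

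We bound the expectations of both terms in the minimum. The map $A\mapsto d-\operatorname{tr}(V_*(A+V_*)^{-1})$ is concave and increasing on positive definite matrices. Moreover, $\mathbb E\Sigma_\beta=I+\frac{d-1}ne_1e_1^\top\preceq2I$. Therefore

$$\mathbb E\tau_\beta\le\sum_j\frac2{2+V_{jj}/2}\le4\tau.\tag{23}$$

Given $\beta$, let $B=\operatorname{Cov}\bar\zeta$. Since $\bar\zeta=-\mathbb E[\bar z^0\mid\text{data},\beta]$, we have $0\preceq B\preceq I_{d-1}$ and $\operatorname{Cov}(\bar\zeta,\bar z^0)=-B$. Also $\operatorname{tr}B\le\tau_\beta$. The formula for Gaussian fourth moments gives

$$\mathbb E\big[(\bar\zeta^\top\bar z^0)^2\mid\beta\big]=(\operatorname{tr}B)^2+\operatorname{tr}B+\operatorname{tr}B^2\le(d+1)\operatorname{tr}B .$$

Given $\beta$, the other $m$ vectors in $W$ are independent of $\zeta$. Hence

$$\mathbb E\big[\bar\zeta^\top(nI+W)\bar\zeta\big]\le(n+m+d+1)\,\mathbb E\tau_\beta\le12n\tau.\tag{24}$$

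By (21), (24) and Cauchy–Schwarz,

$$\mathbb E|\bar h^\top\bar\zeta|\le\sqrt{108\,n(\ell+\varepsilon)\tau}.$$

Since $\ell\le\sqrt{n(\ell+\varepsilon)\tau}$ and $2+2\sqrt{108}<23$, equations (22) and (23) give $\mathbb Ef(\beta)\le23\Psi$.

The function $f$ is nonnegative, and $\mathbb P(|\beta|\le r)\ge1/2$ by Markov's inequality. Some $\beta$ with $|\beta|\le r$ therefore has $G_\beta\le46\Psi$. For this $\beta$, some $\theta$ has gain at most $G_\beta$.

Finally, $\Sigma_\beta=LL^\top$, where $L-I=e_1(0,\beta)^\top$ has operator norm $|\beta|$. Thus $\Sigma'=\Sigma_\beta$ lies in the stated neighborhood. The source covariances were fixed throughout, so the argument applies when they are known. $\square$

## Appendix F. Proof of Proposition 6

The first claim is trivial for $d=1$, so let $d\ge2$. Use Appendix B with $\sigma=1$, a fixed $p>0$, and

$$\Omega=V=\operatorname{diag}(L,L^{-1},\dots,L^{-1}),\qquad L>0.$$

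The assumption $R\preceq CV$ gives $\mathbb E|\bar z^0+\bar h|^2\le C(d-1)/L$. By Lemma 9 and the triangle inequality,

$$\Big(\mathbb E\big[(\bar z^0)^\top(pI+W)^{-1}\bar z^0\big]\Big)^{1/2}\le\frac2{\sqrt{1+L/2}}+\sqrt\varepsilon+\sqrt{\frac{C(d-1)}{pL}}.$$

The left side does not depend on $L$. Let $L\to\infty$ and use the exchangeability of $\bar z^0,\dots,\bar z^m$ to obtain

$$\varepsilon\ge\frac1n\,\mathbb E\operatorname{tr}\big(W(pI+W)^{-1}\big).$$

As $p\downarrow0$, the trace increases to the rank of $W$, which is $\min\{n,d-1\}$ almost surely. This proves the first claim. Exchanging the two samples gives the corresponding bound with $N$ in place of $n$ for two-sided guarantees.

For the matching upper bound, apply Theorem 4 with $\varepsilon=100d/(n-1)$. Since $\hat\tau\le d$, we have $t=1$ identically, so $\delta_\varepsilon$ is the Graybill–Deal estimator. That estimator is symmetric in the two samples. It therefore satisfies both

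$$R\preceq\Big(1+\frac{100d}{n-1}\Big)\Sigma\qquad\text{and}\qquad R\preceq\Big(1+\frac{100d}{N-1}\Big)V.\qquad\square$$
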